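# THE $\ell_{2,1}$-NORM IS AN OPTIMAL FIXED CONVEX REGULARIZER FOR ISOTROPIC JOINT-SPARSE SIGNALS UNDER GAUSSIAN SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A phase transition in compressive sensing describes one recovery program, and leaves open whether another convex program needs fewer measurements. We answer this question for a fixed number $L$ of measurement vectors that share a Gaussian sensing matrix. The signal has $K$ nonzero rows at random positions, with independent uniform directions and independent lengths drawn from a fixed nonatomic law.

We prove that no closed convex regularizer chosen independently of the sensing matrix improves on the $\ell_{2,1}$-norm to leading order. If the number of measurements is a fixed fraction below the curve of Hu, Lin, Hsieh and Lu, each such regularizer fails with probability at least $1-e^{-cK}$ for large $K$. A fixed fraction above it, $\ell_{2,1}$-norm minimization succeeds. The regularizer need not be separable, symmetric or computable, and the result is uniform in the signal dimension. For $L=1$, it shows that the Donoho–Tanner curve is the limit of fixed convex regularization for these signals.

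## 1. INTRODUCTION

Joint-sparse recovery seeks a matrix $X_0\in\mathbb R^{N\times L}$ with $K$ nonzero rows from $Y=AX_0$, where $A\in\mathbb R^{M\times N}$. The case $L=1$ is that of a single measurement vector (SMV), and $L>1$ is that of multiple measurement vectors (MMVs). The standard decoder is

$$\text{(ML1)}\quad \min\|X\|_{2,1}\ \text{ s.t. }\ Y=AX,$$

where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows. It belongs to the family

$$(\mathrm P_f)\quad \min f(X)\ \text{ s.t. }\ Y=AX,$$

where $f$ is convex and may take the value $+\infty$. This family includes weighted and sorted norms, atomic norms, convex constraints, and convex regularizers learned from the signal distribution. We determine how many measurements its best member needs.

### 1.1. Related Work

For SMV, the phase transition of $\ell_1$-norm minimization is the Donoho–Tanner curve [2]. Amelunxen *et al.* [3] express the transition of any given regularizer through the statistical dimension of its descent cone.

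Hu *et al.* [1] compute this dimension for the $\ell_{2,1}$-norm and obtain the curve studied here. Their argument treats $\{H:AH=0\}$ as a uniformly random subspace of $\mathbb R^{N\times L}$, which it is not when $L>1$. The curve therefore requires an assumption on the signal (see Corollary 4.2). Dey and Donoho [4] support it with extensive experiments and a message passing analysis, and regard it as a limit of convex optimization. Their convex decoder is (ML1).

The closest work on general regularizers is by Celentano and Montanari [5]. For $L=1$, independent coordinates and proportional dimensions, they bound the error of convex penalized least squares from below in terms of an optimal denoising risk. Their penalties must satisfy a bounded-width condition. Hu and Lu [6] optimize over sorted $\ell_1$-norms. Traonmilin *et al.* [7] prove optimality of the $\ell_1$-norm for criteria derived from restricted isometry conditions, which do not locate a phase transition.

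### 1.2. Our Contributions

The main contribution is a sharp converse for all fixed closed convex regularizers, under Gaussian sensing and the signal model of Section 2.2. It has no width or symmetry condition, covers linear and sublinear sparsity, and also excludes approximate recovery.

Its source is Theorem 5.2: at a typical signal, a typical descent direction of the $\ell_{2,1}$-norm is nearly a descent direction of any given convex function. That theorem does not involve $A$, so it also gives an SMV comparison for non-Gaussian matrices.

The proof combines convex hulls of group orbits, as in [8], with Maurey's martingale method [9]. To handle the common matrix we need a Gaussian comparison for matrix variables. General comparisons of this kind appear in [10, 11]. We prove the version we need, with an error independent of $N$, by an interpolation in the spirit of [12].

## 2. PROBLEM DEFINITION

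### 2.1. Notations

The $i$th row of $H$ is $h^i$, its $l$th column is $h_l$, and $H_S$ is its restriction to the rows in $S$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The Frobenius unit ball is $B_F$. A *Gaussian matrix* has independent standard normal entries. The support function of a set $\mathcal K$ is $\sigma_{\mathcal K}$, and its Gaussian width is $w(\mathcal K)=\mathbb E\sigma_{\mathcal K}(G)$ for Gaussian $G$. Errors are measured by

$$\mathcal B=\{E\in\mathbb R^{N\times L}:\|E\|_F\le\sqrt K,\ \|E\|_{2,1}\le K\}.$$

*With high probability* means with probability at least $1-e^{-cK}$ for all $K\ge K_0$. Constants may depend on $L$, on the law $\nu$ below, and on fixed tolerances. They never depend on $N$, $M$, $K$ or $f$.

### 2.2. Phase Transition over All Convex Regularizers

Fix a nonatomic probability law $\nu$ on $(0,\infty)$. Let $S$ be a uniformly random $K$-subset of $\{1,\dots,N\}$. Let $U$ have independent uniform unit rows on $S$ and zero rows elsewhere. The signal is

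$$X_0=\operatorname{diag}(r_1,\dots,r_N)\,U,\tag{1}$$

where the $r_i$ are independent of each other and of $U$, with law $\nu$. Standard Gaussian nonzero rows are an example. The matrix $A$ is independent of $X_0$.

A *regularizer* is a deterministic, proper, closed convex function $f:\mathbb R^{N\times L}\to\mathbb R\cup\{+\infty\}$. It may depend on $N,M,K,L$ and $\nu$. Solutions of $(\mathrm P_f)$ are required to have finite value, and the program *succeeds* if $X_0$ is its only solution.

Let $\chi$ have the chi distribution with $L$ degrees of freedom. The curve of [1] is

$$M^*=M_L^*=\frac1L\min_{\tau\ge0}\Big\{K(L+\tau^2)+(N-K)\,\mathbb E(\chi-\tau)_+^2\Big\}.\tag{2}$$

From now on $\tau$ is the minimizer and $\kappa=1+\tau$. The directional derivative of the $\ell_{2,1}$-norm at $X_0$ is

$$\ell(H)=\langle U,H\rangle+\|H_{S^c}\|_{2,1}.$$

## 3. PRELIMINARY–GAUSSIAN AND CONVEX GEOMETRY

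We collect the standard facts that the proofs use.

**Lemma 3.1.** (Gaussian estimates [13, 14]) *Let $A$ be an $m\times n$ Gaussian matrix and $T$ a nonempty subset of the unit ball of $\mathbb R^n$.*

*(a) A 1-Lipschitz function of $A$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For smooth $F$, $\operatorname{Var}F(A)\le\mathbb E\|\nabla F(A)\|_F^2$.*

*(b) $\mathbb E\sup_{v\in T}|Av|\le\sqrt m+w(T)$.*

*(c) If $T$ lies in the unit sphere, then $\mathbb E\inf_{v\in T}|Av|\ge\sqrt{m-1}-w(T)$.*

*(d) If $m<n$, then with probability at least $1-2e^{-cm}$, every $v\in\ker A$ satisfies $|v|\le C\sqrt{\log(en/m)/m}\,\|v\|_1$.*

Suppose that all columns of the matrices in $\mathcal K$ have norm at most one. Applying (b) to each column gives

$$\mathbb E\sup_{H\in\mathcal K}\|AH\|_F\le L\big(\sqrt m+w(\mathcal K)\big).\tag{3}$$

**Lemma 3.2.** (Weak majorization [15]) *Let $x,y\in[0,\infty)^n$. If $\sum_i(y_i-t)_+\le\sum_i(x_i-t)_+$ for all $t\ge0$, then $y$ is a convex combination of signed permutations of $x$.*

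**Lemma 3.3.** (Size of the threshold) *We have $K\le M^*\le N$ and*

$$(N-K)\,\mathbb E(\chi-\tau)_+=K\tau.\tag{4}$$

*With constants depending only on $L$, and for $1\le p\le4$,*

$$(N-K)\,\mathbb E(\chi-\tau)_+^p\le CK\kappa,\qquad M^*\asymp K\kappa^2,\qquad w(\mathcal B)\le2\sqrt{KLM^*}.$$

*As $K/N\to0$, $LM^*=(2+o(1))K\log(N/K)$.*

*Proof.* The bounds $K\le M^*\le N$ follow from Eq. (2), and Eq. (4) is its stationarity condition. The law of $\chi$ is log-concave, so

$$\mathbb P(\chi>\tau+u)\le\mathbb P(\chi>u/2)\,\mathbb P(\chi>\tau+u/2).$$

Integrating against $pu^{p-1}$ gives $\mathbb E(\chi-\tau)_+^p\le C\,\mathbb E(\chi-\tau)_+$. This proves the moment bound and shows that $LM^*=K(L+\tau^2)+O(K\kappa)$, with a nonnegative error term.

Since $\log\mathbb E(\chi-u)_+\sim-u^2/2$ as $u\to\infty$, Eq. (4) gives $\tau^2\sim2\log(N/K)$. Finally,

$$\sigma_{\mathcal B}(G)\le\tau K+\sqrt K\Big(\sum_i(|g^i|-\tau)_+^2\Big)^{1/2},$$

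and each term has mean at most $\sqrt{KLM^*}$. □

## 4. MAIN RESULTS

**Theorem 4.1.** (Phase transition of the best convex regularizer) *Fix $L\ge1$, a nonatomic law $\nu$ and $\varepsilon\in(0,1)$. There are $c>0$ and $K_0$ such that the following holds for all $K_0\le K\le N$. Let $X_0$ follow Eq. (1), and let $A$ be Gaussian.*

*(a) Suppose $M\le(1-\varepsilon)M_L^*$, and let $f$ be any regularizer. With probability at least $1-e^{-cK}$, either $(\mathrm P_f)$ has no solution, or it has a solution $\hat X$ with*

$$\|\hat X-X_0\|_F>c\sqrt K\quad\text{or}\quad\|\hat X-X_0\|_{2,1}>cK.$$

*(b) Suppose $M\ge(1+\varepsilon)M_L^*$. Then (ML1) succeeds with probability at least $1-e^{-cK}$.*

By a union bound, the conclusion of (a) holds simultaneously for any $e^{cK/2}$ regularizers fixed in advance, with probability at least $1-e^{-cK/2}$. Selecting among them after seeing $A$ and $Y$ does not help.

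Davies and Eldar [16] show that mixed-norm minimization gains nothing from rank in the worst case. We obtain a quantitative statement of this kind for every norm.

**Corollary 4.2.** (No fixed norm gains from rank alone) *Fix $\varepsilon\in(0,1)$. Let $K$ be large, $L\le K$ and $M\le(1-\varepsilon)M_1^*$, and let $A$ be Gaussian. For every norm $f$ on $\mathbb R^{N\times L}$, there is a matrix with $K$ nonzero rows, any $L$ of them linearly independent, that $(\mathrm P_f)$ recovers with probability at most $2e^{-cK}$.*

For $L=1$, call $f$ *$q$-stable* at $x_0$ if $f(x_0)<\infty$ and $|h|\le q\operatorname{dist}(h,\ker A)$ whenever $f(x_0+h)\le f(x_0)$.

**Theorem 4.3.** (Other sensing matrices for SMV) *Let $L=1$, let $\nu$ be nonatomic and supported in $(0,1]$, and fix $q,\varepsilon>0$. Let $x_0$ follow Eq. (1). Let $A$ be any matrix whose columns have been permuted and signed uniformly at random. For each regularizer $f$, the following implication holds with high probability. If $f$ is $q$-stable at $x_0$, then every solution of*

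$$\min\|x\|_1\ \text{ s.t. }\ Ax=Ax_0,\ \|x\|_\infty\le1$$

*lies within Euclidean distance $2\varepsilon\sqrt K$ of $x_0$.*

## 5. COMPARING THE DESCENT CONES

Let $\mathcal G$ be the compact group that permutes the rows and applies a separate orthogonal map to each row. It preserves $\mathcal B$. For a set $F$ of rows, let $\mathcal G_F$ be the subgroup that leaves those rows untouched.

An invariant convex function cannot increase when one moves from a point into the convex hull of its orbit. The next lemma recovers this property approximately, without invariance.

**Lemma 5.1.** (Approximate symmetry) *Fix $r_+,\xi>0$. Suppose that $X$ has at most $K$ nonzero rows outside $F$, each of norm at most $r_+$. Let $V\in\operatorname{conv}(\mathcal G_FX)$, and let $g$ be uniform in $\mathcal G_F$. For each regularizer $f$, with high probability there is $V'\in gV+\xi\mathcal B$ with $f(V')\le f(gX)$.*

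*Proof.* Choose $\delta\in(0,1/2)$ with $2r_+\sqrt{2\delta}\le\xi/2$, and put $p=e^{-\delta^2K/8}$. Choose a quantile $t\in\mathbb R\cup\{+\infty\}$ with

$$\mathbb P(f(gX)<t)\le p\le\mathbb P(f(gX)\le t).$$

Let $d$ be the distance to the convex set $\{f\le t\}$, in the norm whose unit ball is $\mathcal B$. This set meets the orbit, so $d(gX)\le2r_+$.

Let $\Delta$ be the least number of rows in which $gX$ differs from a point of $\{f\le t\}\cap\mathcal G_FX$. Generate $gX$ by placing its nonzero rows outside $F$ one at a time, each at a uniform free position with a uniform direction. The completions of two outcomes of one step can be coupled to differ in at most two rows, by exchanging the two positions. Thus the Doob martingale of $\Delta$ has at most $K$ increments, each bounded by 2.

Azuma's inequality bounds each tail at distance $u$ by $e^{-u^2/(8K)}$. Since $\mathbb P(\Delta=0)\ge p$, we get $\mathbb E\Delta\le\delta K$, and then $\mathbb P(\Delta>2\delta K)\le p$. Hence $\mathbb P(d(gX)>\xi/2)\le p$.

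The function $(d-\xi/2)_+$ is convex. Moreover, $gV$ is a convex combination of matrices that each have the law of $gX$. Therefore

$$\mathbb E\big(d(gV)-\xi/2\big)_+\le\mathbb E\big(d(gX)-\xi/2\big)_+\le2r_+p.$$

Outside an event of probability at most $(1+4r_+/\xi)p$, we have both $d(gV)<\xi$ and $t\le f(gX)$. □

**Theorem 5.2.** (Transfer of descent directions) *For every $\zeta>0$ there is $\theta>0$, depending only on $\zeta$ and $\nu$, with the following property. Let $H$ be a random matrix such that*

1. *$(U,H)$ is independent of $(r_i)$;*
2. *$(gU,gH)$ has the law of $(U,H)$ for every $g\in\mathcal G$;*
3. *$\max_i|h^i|\le1$ and $\ell(H)\le0$.*

*Then, for each regularizer $f$, with high probability there is $H'\in H+\zeta\mathcal B$ with $f(X_0+\theta H')\le f(X_0)$.*

*Proof.* We first alter a few rows of $H$ so that a short step stays in the convex hull of an orbit.

Choose $\alpha\in(0,1/4)$ with $15\sqrt\alpha\le\zeta/2$, and put $\omega=\alpha/20$. Since $\nu$ is nonatomic, there are $0<r_-<r_+$ with

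$$\nu((r_-,r_+])=\nu((r_+,\infty))=\alpha.$$

For the same reason, we can choose $0<\theta\le\min\{\omega^2,r_-/4\}$ so that every interval of length $10\sqrt\theta$ has $\nu$-mass at most $\omega$.

Let $F=\{i\in S:r_i>r_+\}$. Call $i\in S$ a *buffer row* if $r_-<r_i\le r_+$. Define $\tilde h^i=0$ on $F$, $\tilde h^i=-4u^i$ on buffer rows, and $\tilde h^i=h^i$ elsewhere. Put $V=X_0+\theta\tilde H$.

Write $b_i=\langle u^i,h^i\rangle$ and $a=-K^{-1}\sum_{i\in S}b_i$. Assumption 3 gives $0\le a\le1$ and $\|H_{S^c}\|_{2,1}\le aK$. Condition on $(U,H)$ and apply Hoeffding's inequality on a finite grid of quantiles of $\nu$. With high probability, every interval $I$ satisfies

$$\Big|\sum_{i\in S}\mathbf 1_{\{r_i\in I\}}-K\nu(I)\Big|\le\omega K,\qquad \Big|\sum_{i\in S}b_i\mathbf 1_{\{r_i\in I\}}+aK\nu(I)\Big|\le\omega K.\tag{5}$$

On this event, $\tilde H-H$ has at most $3\alpha K$ nonzero rows, each of norm at most 5. So $\tilde H-H\in(\zeta/2)\mathcal B$. We claim that also

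$$D(t):=\sum_{i\notin F}\Big[(|v^i|-t)_+-(|x_0^i|-t)_+\Big]\le0\qquad\text{for all }t\ge0.\tag{6}$$

If $t\ge r_-+\theta$, only buffer rows contribute, and their norms have decreased.

Now let $t<r_-+\theta$. Call $i\in S$ *exceptional* if $|r_i-t|\le5\theta$, $|r_i-r_-|\le5\theta$, or $r_i\le\sqrt\theta$. By Eq. (5), at most $6\omega K$ rows are exceptional. The terms of $D(t)$ are bounded as follows.

- A nonexceptional buffer row contributes $-4\theta$.
- A nonexceptional row of $S$ with $r_i\le r_-$ contributes at most $\theta b_i\mathbf 1_{\{r_i>t\}}+\theta\omega$, because $|v^i|\le r_i+\theta b_i+\theta^2/(2r_i)$.
- An exceptional row exceeds the corresponding bound by at most $4\theta$.
- The rows outside $S$ contribute at most $\theta aK\mathbf 1_{\{t<\theta\}}$ in total.

When $t<\theta$, we have $\nu((t,r_-])\ge1-2\alpha-\omega$. Hence Eq. (5) gives

$$\frac{D(t)}{\theta K}\le-4\alpha+30\omega+a\Big(\mathbf 1_{\{t<\theta\}}-\nu((t,r_-])\Big)\le-2\alpha+31\omega<0.$$

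This proves Eq. (6). Apply Lemma 3.2 to the row norms outside $F$, and give row $i$ the direction of $v^i$ (any direction if $v^i=0$). We obtain $V\in\operatorname{conv}(\mathcal G_FX_0)$.

Given $(X_0,H)$, draw $g$ uniformly from $\mathcal G_F$. The law of $(X_0,H)$ is $\mathcal G$-invariant, and $g$ does not change $F$. Thus $(gX_0,gH)$ has the law of $(X_0,H)$, and it suffices to prove the conclusion for this new pair. Lemma 5.1 with $\xi=\theta\zeta/2$ supplies $V'$ with high probability. Then $H'=(V'-gX_0)/\theta$ lies in $gH+\zeta\mathcal B$ and satisfies $f(gX_0+\theta H')\le f(gX_0)$. □

## 6. PASSING TO A COMMON SENSING MATRIX

The following lemma takes the place of the kinematic formula. Because the columns share $A$, it requires a width bound for every covariance among the columns.

**Lemma 6.1.** (Gaussian image of a convex set of matrices) *Fix $L$, $D>0$ and $\varepsilon\in(0,1)$. There are $c,s_0>0$ such that the following holds for all $N$ and $s\ge s_0$. Let $\mathcal K\subset\{H\in\mathbb R^{N\times L}:\|H\|\le1\}$ be compact and convex, with*

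$$w(\mathcal K)\le Ds,\qquad\mathbb E\sigma_{\mathcal K}(G\Theta)\ge s\operatorname{tr}\Theta\quad\text{for all }\Theta\succeq0.$$

*If $A$ is Gaussian with $M\le(1-\varepsilon)s^2$ rows, then $A\mathcal K\supseteq csB_F$ with probability at least $1-e^{-cs^2}$.*

*Proof.* We begin with more rows. Put $m=\lfloor(1-\varepsilon/2)s^2\rfloor$ and $\eta=\sqrt{\varepsilon/2}$, so that $(1+\eta^2)m\le s^2$. Let $A\in\mathbb R^{m\times N}$, $W\in\mathbb R^{m\times L}$ and $G\in\mathbb R^{N\times L}$ be independent Gaussian matrices. Fix $\zeta\in(0,1)$. Constants $C$ do not depend on $\zeta$, while constants $C_\zeta$ may. Steps 1–3 prove that, for large $s$,

$$\mathbb E\operatorname{dist}^2(\eta W,A\mathcal K)\le C\zeta^2s^2.\tag{7}$$

*Step 1: a smooth program.* Let $\varphi(Z)=\mathbb E\sigma_{\mathcal K}(Z+\zeta G')$ with $G'$ Gaussian. This function is smooth and convex, its gradient lies in $\mathcal K$, and $\sigma_{\mathcal K}\le\varphi\le\sigma_{\mathcal K}+\zeta Ds$. By Gaussian integration by parts, its Hessian is

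$$\mathsf J=\zeta^{-1}\mathbb E\big[G'\otimes\nabla\sigma_{\mathcal K}(Z+\zeta G')\big].$$

Hence $\|\mathsf J\|\le\sqrt L/\zeta$ and $\operatorname{tr}\mathsf J\le Ds/\zeta$. Put $\mu=\zeta s$, and for $\Omega\succeq0$ define

$$\Phi(B,\Gamma,V,\Omega)=\min_{\Lambda\in\mathbb R^{m\times L}}\Big\{\varphi(B^T\Lambda+\Gamma)-\langle V,\Lambda\rangle+\tfrac12\langle\mu I+\Omega,\Lambda^T\Lambda\rangle\Big\}.$$

Let $\Lambda$ be the unique minimizer and $H=\nabla\varphi(B^T\Lambda+\Gamma)\in\mathcal K$. Both depend smoothly on the data, and

$$BH+\Lambda(\mu I+\Omega)=V.\tag{8}$$

The gradients of $\Phi$ in $B,\Gamma,V$ are $\Lambda H^T,H,-\Lambda$, respectively.

Regard $B$ as an operator by left multiplication. Let $\mathsf T$ be the operator $E\mapsto E(\mu I+\Omega)+B\mathsf JB^TE$, and put

$$\mathsf P=\mathsf T^{-1},\qquad\mathsf C=\mathsf PB\mathsf J,\qquad\mathsf Q=\mathsf J-\mathsf JB^T\mathsf PB\mathsf J.$$

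Since $\mathsf T\succeq\mu I+B\mathsf JB^T$, we have $0\preceq\mathsf P\preceq\mu^{-1}I$, $0\preceq\mathsf Q\preceq\mathsf J$ and $\|\mathsf C\|^2\le\|\mathsf J\|/\mu\le C_\zeta/s$. Differentiating Eq. (8) gives

$$\begin{aligned}d\Lambda&=\mathsf P(dV-dB\,H)-\mathsf C(d\Gamma+dB^T\Lambda),\\ dH&=\mathsf C^*(dV-dB\,H)+\mathsf Q(d\Gamma+dB^T\Lambda).\end{aligned}\tag{9}$$

Define $P_{kl}=\sum_i\mathsf P_{(i,k),(i,l)}$, and define $Q$ from $\mathsf Q$ in the same way. These $L\times L$ matrices are positive semidefinite, and $\operatorname{tr}Q\le Ds/\zeta$. Differentiate $\partial\Phi/\partial B_{ij}=\langle\lambda^i,h^j\rangle$ using Eq. (9), and sum over $i,j$. The Laplacian in $B$ is

$$\Delta_B\Phi=\langle\Lambda^T\Lambda,Q\rangle-\langle H^TH,P\rangle-2\sum_{k,l=1}^L\big\langle\lambda_le_k^T,\mathsf C(h_ke_l^T)\big\rangle.\tag{10}$$

The last sum has absolute value at most $C_\zeta s^{-1/2}\|\Lambda\|_F$.

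*Step 2: interpolation.* For $t\in[0,1]$ and $R\succeq0$, substitute

$$B=\sqrt t\,A,\qquad\Gamma=\sqrt{1-t}\,GR^{1/2},\qquad V=\sqrt{\eta^2+1-t}\,W.$$

Eq. (8) gives $\mu\|\Lambda\|_F\le\sup_{\mathcal K}\|AH\|_F+2\|W\|_F$. By Eq. (3) and Gaussian concentration, $\mathbb E\|\Lambda\|_F^4\le C_\zeta$, uniformly in $t,R,\Omega$. In particular, $\bar R:=\mathbb E\Lambda^T\Lambda$ has trace at most a constant $R_0$. Restrict the parameters to the compact convex sets

$$R\succeq0,\ \operatorname{tr}R\le R_0,\qquad\qquad0\preceq\Omega\preceq(s/\zeta)I.$$

Then $\bar R$ is always an admissible value of $R$. Define

$$\Psi(t,R,\Omega)=\mathbb E\Phi-\tfrac12\langle\Omega,R\rangle-s^{-2}\|\Omega\|_F^2,\qquad F(t)=\min_R\max_\Omega\Psi(t,R,\Omega).$$

The derivatives of $\Phi$ found above have polynomial growth. So $\Psi$ is continuously differentiable up to the boundary, and Gaussian integration by parts gives

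$$\begin{aligned}2\nabla_R\Psi&=(1-t)\mathbb EQ-\Omega,\qquad2\nabla_\Omega\Psi=\bar R-R-4s^{-2}\Omega,\\ 2\partial_t\Psi&=\mathbb E\big[\Delta_B\Phi-\langle R,Q\rangle+\operatorname{tr}P\big].\end{aligned}$$

By Eq. (9), the derivative of $\Lambda$ in $(A,G,W)$ has norm at most $C_\zeta s^{-1/2}(1+\|\Lambda\|_F)$. Lemma 3.1(a) therefore gives $\mathbb E\|\Lambda^T\Lambda-\bar R\|_F^2\le C_\zeta/s$. Combining this with Eq. (10), $H^TH\preceq I$ and the bound on $\operatorname{tr}Q$, we get

$$2\partial_t\Psi\ge\langle\bar R-R,\mathbb EQ\rangle-C_\zeta\sqrt s.\tag{11}$$

The function $\Psi$ is strictly concave in $\Omega$. Its maximizer is thus unique, and the derivatives of $\max_\Omega\Psi$ in $(t,R)$ are those of $\Psi$ at that maximizer.

Take a minimizing $R$ and its maximizer $\Omega$. Optimality of $\Omega$ in the direction $-\Omega$ gives $\langle\Omega,\bar R-R\rangle\ge0$. Optimality of $R$ in the direction $\bar R-R$ then gives

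$$(1-t)\langle\mathbb EQ,\bar R-R\rangle\ge\langle\Omega,\bar R-R\rangle\ge0.$$

The function $F$ is Lipschitz, and $F'(t)=\partial_t\Psi$ at this pair wherever $F$ is differentiable. Hence Eq. (11) yields $F(1)\ge F(0)-C_\zeta\sqrt s$.

*Step 3: the endpoints.* At $t=0$,

$$\mathbb E\Phi=\mathbb E\varphi(GR^{1/2})-\tfrac12(1+\eta^2)m\operatorname{tr}(\mu I+\Omega)^{-1}.$$

The first term is at least $s\operatorname{tr}R^{1/2}$. Choose $\Omega=s(R^{1/2}+\zeta I)^{-1}$. The subtracted term is then at most $\frac s2(\operatorname{tr}R^{1/2}+\zeta L)$, and $\langle\Omega,R\rangle\le s\operatorname{tr}R^{1/2}$. Thus $F(0)\ge-\zeta Ls/2-L/\zeta^2$.

At $t=1$, $\Phi$ does not depend on $R$. Take $R$ to be the value of $\bar R$ at $\Omega=0$. By concavity, $\Omega=0$ is then the maximizer, so

$$\begin{aligned}F(1)&\le\zeta Ds+\mathbb E\min_\Lambda\Big\{\sigma_{A\mathcal K}(\Lambda)-\langle\eta W,\Lambda\rangle+\tfrac\mu2\|\Lambda\|_F^2\Big\}\\&=\zeta Ds-\frac1{2\mu}\mathbb E\operatorname{dist}^2(\eta W,A\mathcal K).\end{aligned}$$

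These bounds prove Eq. (7).

*Step 4: removing the extra rows.* The map $A\mapsto\mathbb E_W\operatorname{dist}(\eta W,A\mathcal K)$ is 1-Lipschitz. It is therefore at most $C\zeta s$ with probability at least $1-e^{-\zeta^2s^2/2}$. Fix such an $A$, and let

$$\mathcal L=\{\Lambda:\|\Lambda\|_F\le1,\ \sigma_{A\mathcal K}(\Lambda)\le\zeta s\}.$$

For $\Lambda\in\mathcal L$, we have $\langle\eta W,\Lambda\rangle\le\operatorname{dist}(\eta W,A\mathcal K)+\zeta s$. Hence $w(\mathcal L)\le C\zeta s$. Since $0\in\mathcal L$, each nonempty set

$$T_l=\{\lambda_l/|\lambda_l|:\Lambda\in\mathcal L,\ |\lambda_l|\ge L^{-1/2}\}$$

has width at most $\sqrt L\,w(\mathcal L)$.

Now $m-M\ge\varepsilon s^2/2-1$. Fix $\zeta$ small enough. By Lemma 3.1(a),(c), the kernel of an independent $(m-M)\times m$ Gaussian matrix misses all the $T_l$ with probability at least $1-e^{-cs^2}$.

Let $O\in\mathbb R^{m\times M}$ be an orthonormal basis of this kernel. If $\|\Lambda'\|_F=1$, some column of $O\Lambda'$ has norm at least $L^{-1/2}$, so $O\Lambda'\notin\mathcal L$. Thus $\sigma_{O^TA\mathcal K}(\Lambda')>\zeta s$ for every such $\Lambda'$, which gives $O^TA\mathcal K\supseteq\zeta sB_F$. Finally, $O^TA$ is an $M\times N$ Gaussian matrix. □

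## 7. LOCATING THE PHASE TRANSITION

### 7.1. A Gaussian Test Direction

Let $G\in\mathbb R^{N\times L}$ be Gaussian and independent of $X_0$. Define $H_0$ by

$$h_0^i=g^i-\tau u^i\quad(i\in S),\qquad h_0^i=(1-\tau/|g^i|)_+\,g^i\quad(i\notin S).$$

Given $U$, the rows are independent. Rotation invariance and Eq. (4) give

$$\mathbb E_G\,G^TH_0=M^*I,\qquad\mathbb E_G\,H_0^TH_0=M^*I+\tau^2\Big(U^TU-\frac KLI\Big),\qquad\mathbb E_G\,\ell(H_0)=0.$$

Lemma 3.3 gives

$$\sum_i\mathbb E_G\big(|h_0^i|^4+|g^i|^2|h_0^i|^2\big)\le CK\kappa^4,\qquad\operatorname{Var}_G\ell(H_0)\le CK\kappa.\tag{12}$$

Fix a small $\zeta>0$. Call $U$ *balanced* if $\|U^TU-(K/L)I\|\le\zeta K$. This holds with high probability by Hoeffding's inequality. For balanced $U$ and large $K$, Chebyshev's inequality and Gaussian concentration show that, with probability at least $1-\zeta$ over $G$,

$$\begin{gathered}\|H_0^TH_0-M^*I\|+\|G^TH_0-M^*I\|\le C\zeta M^*,\\|\ell(H_0)|\le\zeta\kappa K,\qquad\sigma_{\mathcal B}(G)\le C\sqrt{KM^*}.\end{gathered}\tag{13}$$

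Here $C$ depends only on $L$. Since $\|H_0\|_{2,1}\le2\sqrt K\|H_0\|_F+\ell(H_0)$, these bounds also give $H_0\in C\kappa\mathcal B$.

### 7.2. Failure below the Curve

**Proposition 7.1.** (Image of the descent set) *Fix $\varepsilon\in(0,1)$. For a regularizer $f$, let*

$$\mathcal P_f=\{H\in\mathcal B:f(X_0+H)\le f(X_0)\}.$$

*There is $c_1>0$, independent of $f$, such that a Gaussian $A$ with $M\le(1-\varepsilon)M^*$ rows satisfies $A\mathcal P_f\supseteq c_1\sqrt{KM^*}B_F$ with high probability.*

*Proof.* Obtain $H_0'$ from $H_0$ by setting to zero the rows of norm greater than $T\kappa$. By Eq. (12),

$$\mathbb E_G\|H_0-H_0'\|_F^2\le CK\kappa^2/T^2,\qquad\mathbb E_G\|H_0-H_0'\|_{2,1}\le CK\kappa/T^3.$$

Choose the constant $T$ so that $H_0-H_0'\in\zeta\kappa\mathcal B$ with probability at least $1-\zeta$ over $G$.

Let $a=\ell(H_0')_+/K$. Put $H_1=H_0'-aU$ if $a\le\kappa$, and $H_1=0$ otherwise. On the event just described and that of Eq. (13), we have $a\le2\zeta\kappa$ and $H_1-H_0\in3\zeta\kappa\mathcal B$.

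The matrix $H_1/((T+1)\kappa)$ satisfies all three assumptions of Theorem 5.2. Apply that theorem with tolerance $\zeta/(T+1)$, and apply Markov's inequality to its conditional failure probability given $X_0$. We obtain a constant $\theta'>0$ such that, with high probability, $X_0$ has the following property. With probability at least $1-3\zeta$ over $G$, Eq. (13) holds and there is $H_2$ with

$$H_2-H_0\in4\zeta\kappa\mathcal B,\qquad f(X_0+\theta'H_2/\kappa)\le f(X_0).$$

Fix such an $X_0$. Recall that $\kappa\sqrt K\asymp\sqrt{M^*}$, and note that $\mathcal B\Theta\subseteq\|\Theta\|\mathcal B$. On the event above, $H_2\in C\kappa\mathcal B$ and

$$\|H_2\|\le(1+C\zeta)\sqrt{M^*},\qquad\langle G\Theta,H_2\rangle\ge(1-C\zeta)M^*\operatorname{tr}\Theta\quad\text{for all }\Theta\succeq0.$$

By convexity of $f$, for a small enough constant $\theta_1>0$ the compact convex set

$$\mathcal K=\{H:\|H\|\le1,\ \theta_1\sqrt K\,H\in\mathcal P_f\}$$

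contains $H_2/((1+C\zeta)\sqrt{M^*})$. It also contains $0$, so $\sigma_{\mathcal K}\ge0$. Consequently,

$$\mathbb E\sigma_{\mathcal K}(G\Theta)\ge s\operatorname{tr}\Theta,\qquad s=(1-C'\zeta)\sqrt{M^*},$$

where $C'$ depends only on $L$. Lemma 3.3 gives $w(\mathcal K)\le2\sqrt{LM^*}/\theta_1$. Choose $\zeta$ so small that $M\le(1-\varepsilon/2)s^2$. The claim follows from Lemma 6.1 and $M^*\ge K$. □

*Proof of Theorem 4.1(a).* Append an independent Gaussian row to $A$ to form $A^+$. For large $K$, it has at most $(1-\varepsilon/2)M^*$ rows. Let $c_1$ be the corresponding constant of Proposition 7.1. By Eq. (3), Lemma 3.3 and Gaussian concentration,

$$A^+\mathcal B\subseteq C_1\sqrt{KM^*}B_F$$

with high probability. Put $\beta=\min\{1,c_1/(4C_1)\}$, and apply Proposition 7.1 to the regularizer

$$\tilde f(X)=\min_{E\in\beta\mathcal B}f(X+E).$$

We show that if $(\mathrm P_f)$ has a solution, then it has one outside $X_0+\beta\mathcal B$. We may assume that it has one inside, with value $v$. Then $\tilde f(X_0)\le v$. Hence $\mathcal P_{\tilde f}\subseteq\mathcal P'+\beta\mathcal B$, where

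$$\mathcal P'=\{H\in2\mathcal B:f(X_0+H)\le v\}$$

is compact and convex. Comparing support functions gives

$$A^+\mathcal P'\supseteq(c_1/2)\sqrt{KM^*}B_F.$$

So there is $H\in\mathcal P'$ such that $AH=0$ and the last row of $A^+H$ has norm $(c_1/2)\sqrt{KM^*}$. Then $X_0+H$ solves $(\mathrm P_f)$. Since $\beta C_1<c_1/2$, we have $H\notin\beta\mathcal B$. □

### 7.3. Success above the Curve

*Proof of Theorem 4.1(b).* Extra rows preserve success, and success is automatic when $M\ge N$. We may therefore take $M=\lceil(1+\varepsilon)M^*\rceil<N$. Condition on a balanced $U$. The column submatrix $A_S$ is injective almost surely. It suffices to show that $\ell(H)>0$ whenever $AH=0$ and $H_{S^c}\ne0$. Let $\rho_0>0$ be a small constant.

*Case 1: $K/N<\rho_0$.* Put $\Lambda=A_S(A_S^TA_S)^{-1}U_S$ and $Z=A^T\Lambda$, so that $Z_S=U_S$. With high probability, the least singular value of $A_S$ is at least $\sqrt M-2\sqrt K$. For small $\rho_0$ and $\zeta$, Lemma 3.3 then gives

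$$\|\Lambda\|^{-2}\ge(2+\varepsilon)\log(N/K).$$

Choose $\gamma\in(0,1)$ with $(1-\gamma)^2(2+\varepsilon)=2+\varepsilon/2$, and let $b=\big(\sum_{i\notin S}(|z^i|-1+\gamma)_+^2\big)^{1/2}$. Given $A_S$, each $|z^i|$ with $i\notin S$ is stochastically at most $\|\Lambda\|\chi$. For small $\rho_0$, it follows that

$$\mathbb E[b^2\mid A_S]\le N(K/N)^{1+\varepsilon/8}\le\rho_0^{\varepsilon/8}K.$$

Since $b$ is 1-Lipschitz in $A_{S^c}$, we have $b\le2\rho_0^{\varepsilon/16}\sqrt K$ with high probability.

If $AH=0$, projecting out the range of $A_S$ places the columns of $H_{S^c}$ in the kernel of a Gaussian matrix with $M-K$ rows. By Lemma 3.1(d), with high probability all such $H$ satisfy $\|H_{S^c}\|_F\le C\|H_{S^c}\|_{2,1}/\sqrt K$, where $C$ depends only on $L$. Using $\langle Z,H\rangle=0$, we get

$$\ell(H)\ge\gamma\|H_{S^c}\|_{2,1}-b\|H_{S^c}\|_F>0,$$

once $\rho_0$ is small enough.

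*Case 2: $K/N\ge\rho_0$.* Here $N-M^*\ge\varepsilon N/2$ and, for large $K$,

$$N-M+1\le(1-\varepsilon\rho_0/2)(N-M^*).$$

Let $\mathcal K$ consist of all $Z$ with $\|Z\|\le1$ such that, for some $a\ge0$, $Z_S=aU_S$ and $|z^i|\le(1-\zeta)a$ off $S$.

The matrix $Z_0=G-H_0$ equals $\tau U$ on $S$ and has rows of norm at most $\tau$ elsewhere. By Eq. (13) and the law of large numbers for $G^TG$, both $G^TZ_0$ and $Z_0^TZ_0$ are within $C\zeta N$ of $(N-M^*)I$ with probability at least $1-2\zeta$. Multiply the rows of $Z_0$ off $S$ by $1-\zeta$ and normalize. The resulting element of $\mathcal K$ shows that the hypotheses of Lemma 6.1 hold with

$$s=(1-C\zeta)\sqrt{N-M^*},\qquad w(\mathcal K)\le L\sqrt N,$$

where $C$ depends only on $L$ and $\varepsilon$.

For small $\zeta$, apply that lemma with $N-M+1$ rows. With high probability it gives $Z\in\mathcal K$ that is annihilated by the first $N-M$ rows but not by the last. Thus $Z\ne0$, and so $a>0$. The kernel of those $N-M$ rows has the law of the row space of $A$. Hence, with high probability, such a $Z$ has all its columns in the row space of $A$. For $AH=0$, this gives $\ell(H)\ge\zeta\|H_{S^c}\|_{2,1}$. □

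### 7.4. The Two Consequences

*Proof of Corollary 4.2.* Apply Proposition 7.1 with $L=1$ and $\nu$ uniform on $(0,1]$ to the norm $f_1(x)=f(xe_1^T)$. By Fubini's theorem, there is $x_0$ with $K$ nonzero entries such that, with probability at least $1-e^{-cK}$, the set $A\mathcal P_{f_1}$ contains a neighborhood of $0$.

For such an $A$, choose $h\in\mathcal P_{f_1}$ with $Ah=aAx_0$ for some $a>0$. Then $x'=(x_0+h)/(1+a)$ satisfies $Ax'=Ax_0$ and $f_1(x')<f_1(x_0)$. By continuity,

$$f\big(X+(x'-x_0)e_1^T\big)<f(X)$$

for all $X$ near $x_0e_1^T$. Take matrices with the same row support and with rows in general position that converge to $x_0e_1^T$. Fatou's lemma completes the proof. □

*Proof of Theorem 4.3.* Consider the compact set

$$\mathcal H=\{h\in\ker A:\|h\|_\infty\le1,\ \ell(h)\le0,\ |h|\ge\varepsilon\sqrt K\},$$

which depends only on $(\ker A,U)$. Select a point measurably from it, and select $0$ if it is empty. To make the choice invariant, first apply an independent uniform signed permutation to $(\ker A,U)$, then select, and then undo the permutation. The resulting $h$ satisfies the assumptions of Theorem 5.2.

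Take $\zeta<\varepsilon/(1+q)$. With high probability there is $h'$ with $|h'-h|\le\zeta\sqrt K$ and $f(x_0+\theta h')\le f(x_0)$. If $\mathcal H\ne\emptyset$, then

$$|h'|\ge(\varepsilon-\zeta)\sqrt K>q\operatorname{dist}(h',\ker A),$$

so $f$ is not $q$-stable. If $\mathcal H=\emptyset$, let $\hat x$ solve the stated program. Then $(\hat x-x_0)/2$ satisfies every condition defining $\mathcal H$ except possibly the last, so it violates the last. □

## 8. VERIFICATIONS OF THE ASSUMPTIONS

We check the role of three assumptions in Theorem 4.1.

1. *The regularizer cannot depend freely on $A$.* Let $M\ge2K$, and let $f$ be the norm whose unit ball is the convex hull of the $K$-joint-sparse matrices with $\|AX\|_F=1$. Scale $X_0$ to be one of these atoms. If $f(X)\le1$ and $AX=AX_0$, strict convexity of $B_F$ forces every atom in a representation of $X$ to have image $AX_0$. Any $2K$ columns of $A$ are independent, so $X=X_0$. Thus this norm succeeds with $2K$ measurements, far below $M^*$ when $K/N$ is small enough.

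2. *Nonatomicity cannot be dropped.* For $L=1$, $K=N$ and entries $\pm1$, we have $M^*=N$. In this case $\ell_\infty$-norm minimization needs only $(1/2+o(1))N$ measurements [8].

3. *Known linear correlations leave the optimum unchanged.* For a fixed invertible $T$, recovering $X_0T$ with $f$ is equivalent to recovering $X_0$ with $X\mapsto f(XT)$. The best threshold is again $M^*$, and $\|XT^{-1}\|_{2,1}$ attains it.

## 9. CONCLUSION

For Gaussian sensing, fixed $L$, and randomly placed isotropic rows with nonatomic lengths, the curve in Eq. (2) is the phase transition of the best convex regularizer chosen in advance. Recovery below it requires a different kind of decoder, such as a nonconvex one or one whose regularizer adapts to the data. The case where $L$ grows with $K$, and the MMV analogue of Theorem 4.3, are not settled here.
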